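\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{On the equality of values in optimal mixing:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transportation of several atomless measures to one target by a common plan or mapping. We give a short proof of Sokolov's theorem that the Kantorovich minimum in this problem equals the Monge infimum. The proof does not use Lyapunov's convexity theorem. An almost optimal mapping is built in finitely many steps from distribution functions, quantile functions and one linear correction.
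\end{abstract}

\section{Introduction}

Transport problems with additional constraints have received much attention in recent years (see the survey \cite{B22}). In the classical problem one is given probability measures $\mu$ on $X$ and $\nu$ on $Y$ and a cost function $c$. Kantorovich's formulation minimizes $\int c\,d\pi$ over the set $\Pi(\mu,\nu)$ of measures on $X\times Y$ with marginals $\mu$ and $\nu$. Monge's formulation minimizes $\int c(x,T(x))\,d\mu$ over mappings that take $\mu$ to $\nu$. On Polish spaces the two values agree when $\mu$ is atomless and $c\geq0$ is continuous \cite{Pra}; for more general spaces see \cite{BKP}.

In the problem of optimal mixing there are $n$ probability measures $\mu_1,\dots,\mu_n$ on $X$, and one rule must carry each of them to $\nu$. With $\mu:=(\mu_1+\dots+\mu_n)/n$, the admissible plans and mappings are
\begin{align*}
\Pi(\overline\mu,\nu)&:=\Big\{\pi\in\Pi(\mu,\nu):\ \int_X\pi^x(B)\,d\mu_i=\nu(B)\ \text{ for all $i$ and all Borel $B$}\Big\},\\
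\mathcal T(\overline\mu,\nu)&:=\big\{T\colon X\to Y\text{ Borel}:\ \mu_i\circ T^{-1}=\nu\ \text{ for all $i$}\big\},
\end{align*}
where $\pi^x$ are the conditional measures of $\pi$.

In the paper \cite{WZ}, Wang and Zhang allow different targets $\nu_i$ and prove the equality of values for jointly atomless sources. This condition fails already for the measures $dx$ and $2x\,dx$ on $[0,1]$.

In the paper \cite[Theorem 4.2]{S}, Sokolov proves that for a common target it suffices that each $\mu_i$ be atomless. His proof quotes two substantial results. The first is Lyapunov's convexity theorem \cite{L}, in the form which replaces a function $0\leq g\leq1$ by an indicator with the same $n$ integrals. The second is the theorem that $n$ atomless measures can be sent to a prescribed measure by one mapping \cite{B07}. We eliminate the first result and prove the second from an explicit formula. The resulting construction involves no extreme points, no infinite subdivision and no partition of $Y$.

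The equality of infima for vector measures is also treated by Popova \cite{Pop}, and related constructions for martingale couplings are described by Ercan \cite{E}. We know the former work only from its abstract and the latter only from its introduction, so our comparison of proofs is with \cite{S}.

Section 2 constructs admissible mappings and shows that an optimal plan exists. Section 3 proves the equality of values.

\section{The existence of admissible mappings and optimal plans}

Throughout, $X$ and $Y$ are compact Souslin (Hausdorff) spaces, and all sets, mappings and measures are Borel. Measures are non-negative unless called signed. We use the following textbook facts (see \cite{B07}).
\begin{itemize}
\item[(A)] A compact Souslin space is metrizable, hence Polish. A Polish space is Borel isomorphic to a Borel subset of $\R$.
\item[(B)] The distribution function $x\mapsto m((-\infty,x])$ of a finite atomless measure $m$ on $\R$ takes $m$ to Lebesgue measure $\lambda$ on $[0,m(\R)]$. Every probability measure on $\R$ is the image of $\lambda|_{(0,1)}$ under its quantile function.
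\end{itemize}

We begin with the known theorem on a common image. To make two measures equal, we fold the positive part of their difference onto the negative part.

\begin{lemma}\label{fold}
Let $m_1,\dots,m_n$ be finite atomless measures on $X$ and let $\sigma$ be a probability measure on $Y$. Then there is $S\colon X\to Y$ such that $m_i\circ S^{-1}=m_i(X)\,\sigma$ for all $i$.
\end{lemma}

\begin{proof}
Discard the zero measures and normalize the others; if none remain, any $S$ will do. By (A), it suffices to prove the statement with $\R$ in place of $X$ and $Y$: values outside $Y$ are then taken only on a null set and can be replaced by a fixed point of $Y$.

Let $m$ be an atomless probability measure with $m_i\ll m$ for all $i$, for instance the average of the $m_i$. Put $f:=dm_1/dm-1$. Its positive and negative parts $f^+$ and $f^-$ have the same $m$-integral $a$. Define
$$
\Phi(x):=\begin{cases}
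\int_{-\infty}^x f^+\,dm, & f(x)>0,\\[2pt]
\int_{-\infty}^x f^-\,dm, & f(x)<0,\\[2pt]
x, & f(x)=0.
\end{cases}
$$
By (B), $\Phi$ takes both $f^+m$ and $f^-m$ to $\lambda|_{[0,a]}$. Since $m_1-m=f^+m-f^-m$, we get
$$
m_1\circ\Phi^{-1}=m\circ\Phi^{-1}.
$$
This measure is atomless. Indeed, each set $\Phi^{-1}(t)$ is null for $f^+m$, for $f^-m$ and for $m|_{\{f=0\}}$, and hence for $m$.

Replace $m,m_1,\dots,m_n$ by their images under $\Phi$, and repeat the step with $m_2$, then with $m_3$, and so on. Taking images preserves the relations $m_i\ll m$ and the equalities already obtained. After $n$ steps all the $m_i$ have become the same atomless probability measure, which we send to $\sigma$ by (B). The composition of these mappings is $S$.
\end{proof}

\begin{remark}
Matching the two parts of a difference by their distribution functions is Sokolov's idea \cite[Lemma 2.1]{S}, applied there to a pair of measures. Passing to $n$ measures by composition is also a known device (cf.\ \cite{B07}). We have only shortened the formula and supplied the verification.
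\end{remark}

We turn to plans. Fix densities $\rho_i=d\mu_i/d\mu$ with $0\leq\rho_i\leq n$. A plan $\pi\in\Pi(\mu,\nu)$ belongs to $\Pi(\overline\mu,\nu)$ exactly when
\begin{equation}\label{adm}
\int_{X\times B}\rho_i(x)\,d\pi=\nu(B)\qquad\text{for all $i$ and all $B\subset Y$.}
\end{equation}
The existence theorem in \cite[Theorem 2.6]{S} assumes that the $\rho_i$ are continuous almost everywhere. We check that this is not needed here.

\begin{proposition}\label{exist}
If $c$ is continuous, then $\int c\,d\pi$ attains its minimum on $\Pi(\overline\mu,\nu)$.
\end{proposition}

\begin{proof}
The set $\Pi(\overline\mu,\nu)$ contains $\mu\otimes\nu$ and lies in the weakly compact set $\Pi(\mu,\nu)$, so it suffices to show that it is closed. Condition \eqref{adm} means that $\int\rho_i(x)\psi(y)\,d\pi=\int\psi\,d\nu$ for all $\psi\in C(Y)$. Replacing $\rho_i$ by $\varphi\in C(X)$ changes the left side by at most $\|\psi\|_\infty\|\rho_i-\varphi\|_{L^1(\mu)}$. As $C(X)$ is dense in $L^1(\mu)$, the left side is a uniform limit of continuous functions of $\pi\in\Pi(\mu,\nu)$, and is therefore continuous.
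\end{proof}

\section{The equality of the minimum and the infimum}

As in \cite{Pra,BKP,S}, we cut $X$ into small cells. Lemma \ref{fold} can send each cell to any prescribed measure, so only these measures remain to be chosen. The natural choice is the measure to which a given plan sends the cell. It violates the constraints by at most a small multiple of $\nu$. We cancel this error linearly and restore positivity by mixing in a little of $\nu$.

Mixing with a strictly feasible point is a standard device of convex optimization. The closest use of it that we know is in \cite[\S1.9]{E}, where a product component keeps signed corrections of martingale couplings non-negative. Dividing a target measure into shares that are then realized by mappings also appears in \cite[\S1.7]{E}.

\begin{lemma}\label{cells}
Let $\pi\in\Pi(\overline\mu,\nu)$ and $0<\varepsilon<1$. For every finite partition of $X$ there are a refinement $A_1,\dots,A_N$ and probability measures $\nu_1,\dots,\nu_N$ on $Y$ such that
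\begin{align}
\sum_k\mu_i(A_k)\,\nu_k&=\nu &&\text{for all } i,\label{exact}\\
\mu(A_k)\,\nu_k&\leq\pi(A_k\times\cdot\,)+2\varepsilon\mu(A_k)\,\nu &&\text{for all } k.\label{close}
\end{align}
\end{lemma}

\begin{proof}
Number the measures so that $\mu_1,\dots,\mu_r$ is a basis of their linear span. Every $\mu_i$ is a combination of these with coefficients summing to $1$, so it suffices to obtain \eqref{exact} for $i\leq r$. By linear independence, no nonzero vector is orthogonal to all the vectors $(\mu_1(A),\dots,\mu_r(A))$, $A\subset X$, so these span $\R^r$. Hence there are simple functions $h_1,\dots,h_r$ with
$$
\int h_j\,d\mu_i=\delta_{ij},\qquad i,j\leq r.
$$
Put $H:=\max_x\sum_j|h_j(x)|$. Refine the partition into finitely many nonempty cells $A_k$, on each of which every $h_j$ equals a constant $h_{jk}$ and every $\rho_j$ oscillates by at most $\varepsilon/H$.

Let $\sigma_k:=\pi(A_k\times\cdot\,)/\mu(A_k)$, with $\sigma_k:=\nu$ if $\mu(A_k)=0$. The errors
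$$
e_j:=\nu-\sum_k\mu_j(A_k)\,\sigma_k,\qquad j\leq r,
$$
are signed measures with $e_j(Y)=0$. Since $\mu_j(A_k)/\mu(A_k)$ is the mean of $\rho_j$ over $A_k$, condition \eqref{adm} gives, for every $B\subset Y$,
$$
|e_j(B)|=\bigg|\sum_{k:\,\mu(A_k)>0}\int_{A_k\times B}\Big(\rho_j(x)-\frac{\mu_j(A_k)}{\mu(A_k)}\Big)\,d\pi\bigg|\leq\frac{\varepsilon}{H}\,\nu(B).
$$
Thus $-\varepsilon\nu\leq\sum_jh_{jk}e_j\leq\varepsilon\nu$. It follows that
$$
\nu_k:=(1-\varepsilon)\Big(\sigma_k+\sum_{j}h_{jk}\,e_j\Big)+\varepsilon\nu
$$
has total mass $1$ and satisfies $0\leq\nu_k\leq\sigma_k+2\varepsilon\nu$, which gives \eqref{close}. Finally, $\sum_k\mu_i(A_k)h_{jk}=\delta_{ij}$ for $i\leq r$, so
\[
\sum_k\mu_i(A_k)\,\nu_k=(1-\varepsilon)\big((\nu-e_i)+e_i\big)+\varepsilon\nu=\nu.\qedhere
\]
\end{proof}

We can now prove Theorem 4.2 of \cite{S}. The assumption made there that $\nu$ is atomless is not required.

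\begin{theorem}\label{main}
Suppose that $X$ and $Y$ are compact Souslin spaces, $\mu_1,\dots,\mu_n$ are atomless probability measures on $X$ with average $\mu$, and $\nu$ is a probability measure on $Y$. Then for every continuous $c\colon X\times Y\to[0,+\infty)$,
$$
\min_{\pi\in\Pi(\overline\mu,\nu)}\int c\,d\pi=\inf_{T\in\mathcal T(\overline\mu,\nu)}\int c(x,T(x))\,d\mu .
$$
\end{theorem}

\begin{proof}
The minimum exists by Proposition \ref{exist}. If $T\in\mathcal T(\overline\mu,\nu)$, then the image of $\mu$ under $x\mapsto(x,T(x))$ lies in $\Pi(\mu,\nu)$, satisfies \eqref{adm} and has the same cost as $T$. So the minimum does not exceed the infimum.

Conversely, take $\pi\in\Pi(\overline\mu,\nu)$ and $0<\varepsilon<1$. By uniform continuity, $X$ has a finite partition such that $|c(x,y)-c(x',y)|\leq\varepsilon$ for all $y$ whenever $x$ and $x'$ lie in one cell. Take the refinement $A_k$ and the measures $\nu_k$ from Lemma \ref{cells}, and pick points $x_k\in A_k$. Applying Lemma \ref{fold} to the restrictions of $\mu_1,\dots,\mu_n$ to each cell, define $T$ cell by cell so that
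$$
(\mu_i|_{A_k})\circ T^{-1}=\mu_i(A_k)\,\nu_k\qquad\text{for all $i$ and $k$.}
$$
Summing over $k$ and using \eqref{exact}, we see that $T\in\mathcal T(\overline\mu,\nu)$. Averaging over $i$, we see that $T$ takes $\mu|_{A_k}$ to $\mu(A_k)\nu_k$. Therefore, by \eqref{close} and since $c\geq0$,
\begin{equation}\label{cost}
\begin{aligned}
\int c(x,T(x))\,d\mu
&\leq\sum_k\mu(A_k)\int_Y c(x_k,y)\,d\nu_k+\varepsilon\\
&\leq\sum_k\int_{A_k\times Y}c(x_k,y)\,d\pi+2\varepsilon\|c\|_\infty+\varepsilon\\
&\leq\int c\,d\pi+2\varepsilon\|c\|_\infty+2\varepsilon .
\end{aligned}
\end{equation}
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}
The same proof covers Polish spaces $X$, $Y$ and bounded continuous $c\geq0$. The two lemmas are unchanged, and Proposition \ref{exist} holds by Prokhorov's theorem, with bounded continuous $\varphi$ and $\psi$. Choose compact sets $K\subset X$ and $L\subset Y$ with $\mu(X\setminus K)+\nu(Y\setminus L)\leq\varepsilon$. Start from the cell $X\setminus K$ together with a partition of $K$ for which the oscillation bound holds when $y\in L$. Every plan in $\Pi(\mu,\nu)$ has mass at most $\varepsilon$ outside $K\times L$, so the first and last inequalities in \eqref{cost} each acquire only an extra term $\varepsilon\|c\|_\infty$.
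\end{remark}

\begin{thebibliography}{9}

\bibitem{B07} V. I. Bogachev. \emph{Measure Theory}, Vols. I, II. Springer, Berlin, 2007.

\bibitem{B22} V. I. Bogachev. Kantorovich problem of optimal transportation of measures: new directions of research. \emph{Russian Math. Surveys} 77(5) (2022), 769--817.

\bibitem{BKP} V. I. Bogachev, A. N. Kalinin and S. N. Popova. On the equality of values in the Monge and Kantorovich problems. \emph{J. Math. Sci.} 238(4) (2019), 377--389.

\bibitem{E} E. Ercan. Vector balancing in convex order. arXiv:2609.38228 (2026).

\bibitem{L} A. A. Lyapunov. On completely additive vector functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 4 (1940), 465--478.

\bibitem{Pop} S. N. Popova. Optimal transportation of vector measures. \emph{Izv. Ross. Akad. Nauk Ser. Mat.}, \url{https://www.mathnet.ru/eng/im9634}.

\bibitem{Pra} A. Pratelli. On the equality between Monge's infimum and Kantorovich's minimum in optimal mass transportation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 1--13.

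\bibitem{S} K. O. Sokolov. On a problem of optimal mixing. arXiv:2411.16651 (2024).

\bibitem{WZ} R. Wang and Z. Zhang. Simultaneous optimal transport. arXiv:2201.03483 (2022).

\end{thebibliography}

\end{document}
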